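\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\Cinfo}{C_{\mathrm{info}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{The Price of Likelihood Selection in Bayesian Optimization\\ with Input-Warped Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian-process Bayesian optimization usually refits its kernel by marginal likelihood. For a library of $N$ input-warped Mat\'ern kernels, the FLIWBO regret guarantee allows any selection rule at the cost of a factor $\sqrt N$. We show that a polynomial cost is real, that marginal likelihood itself incurs it, and that it arises even when every kernel is well specified. For every smooth finite library we construct objectives on which the regret of likelihood selection is at least $\vartheta\Neff$ times that of \emph{each} fixed warp. Here $\Neff$ is determined by a R\'enyi capacity of the warp Jacobians, and $\vartheta>0$ does not depend on the library. Without noise $\vartheta$ is explicit and exceeds $1/2$. For Beta-CDF libraries $\Neff$ can be arbitrarily close to $N$. Consequently, with smoothness $\nu$ in dimension $D$, the factor $\sqrt N$ can be improved to $N^{\nu/(2\nu+D)}$ and no further. A countable library can give linear regret on one fixed objective. In contrast, averaging acquisitions with likelihood-based weights adds only $\log N$ to the information gain.
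\end{abstract}

\section{Introduction}

When each evaluation of an objective is an experiment or a training run, an optimizer is judged by how much it spends on poor inputs. The Gaussian process upper confidence bound algorithm (GP-UCB) controls this cumulative regret for a kernel chosen in advance \citep{srinivas}. Practitioners seldom choose in advance. They fit length scales, or nonlinear input warps \citep{snoek14}, by marginal likelihood as the data arrive.

\citet{fliwbo} bring this practice within the theory. Their Finite-Library Input-Warped Bayesian Optimization (FLIWBO) maintains $N$ warped kernels, called branches, and follows one branch in each round. Whatever the selection rule, its regret satisfies
\begin{equation}\label{eq:source}
R_T\le 2\sqrt{\Cinfo N T\beta_T\Gamma_T}
\end{equation}
with high probability, where $\beta_T$ is the exploration parameter and $\Gamma_T$ the maximum information gain. They prove the same bound for weighted averages of the acquisitions. Because \eqref{eq:source} covers even adversarial rules, one might expect a sensible rule to avoid the dependence on $N$.

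Marginal likelihood does not avoid it. The likelihood penalizes a branch by the information that the branch has gained. When all branches fit the data, it therefore favors one that has learned little. That branch has wide confidence intervals, so UCB explores on its behalf until another branch takes its place. We turn this observation into three results.

\textbf{Lower bound.}
For every finite library, likelihood selection can lose to each of its own branches by a factor proportional to an explicit effective library size (Theorem~\ref{thm:main}). The result covers maximum likelihood, maximum a posteriori (MAP) selection and sampling from the model posterior, under every noise process allowed in \eqref{eq:source}. It gives the exact exponent of $N$ in the worst-case regret, already for Beta-CDF warps (Corollary~\ref{cor:beta}).

\textbf{Example.}
With a countable library, MAP selection can spend all but polylogarithmically many queries at minimizers of the objective, although every branch alone has sublinear regret (Theorem~\ref{thm:linear}).

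\textbf{Remedy.}
Averaging with likelihood-based weights replaces $N\Gamma_T$ by $O(\Gamma_T+\log N)$ (Theorem~\ref{thm:average}). The two policies that share the bound \eqref{eq:source} are thus separated by a power of $N$.

\section{Related Work}

We know of no earlier lower bound on the cost of switching among well-specified kernels by marginal likelihood.

\paragraph{Lower bounds for GP optimization.}
\citet{scarlett} and \citet{ma} prove minimax lower bounds for one kernel. These cannot detect the cost studied here, since an algorithm may keep a single valid branch. The closest result is that of \citet{wangzhang}, who bound the regret of fixed-kernel GP-UCB from below. We share their use of a bump objective and of a count of high-variance queries near its peak. Our main task is to control which kernel the data select.

\paragraph{Estimated kernels and finite model families.}
Estimated hyperparameters can make an optimizer overconfident \citep{bull}, which \citet{berkenkamp} address by enlarging the function class. Our examples have the opposite defect: the confidence intervals are valid and the optimizer explores too long. \citet{hwang} studies convergence rates for GP-UCB with estimated covariance parameters. Square-root dependence on the number of models also appears in upper bounds for prior elimination \citep{ziomek} and ensemble Thompson sampling \citep{lu}. Integrated acquisitions were advocated by \citet{snoek12}; we analyze them with the exponential-weights potential \citep{cbl}.

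\paragraph{Information gain and evidence.}
\citet{janz} determine the order of $\Gamma_T$ for Mat\'ern kernels. We need its leading constant, and its dependence on volume, to compare branches. We use the eigenvalue law of \citet{widom}, applied to GP information by \citet{seeger}, and Gaussian reverse water-filling \citep{cover}. Our treatment of noise adapts the testing and prior-mass method of Bayesian nonparametrics \citep{ggv,rousseau} to adaptive queries. The capacity in our bound is the maximized information radius of \citet{sibson}.

\section{Likelihood Selection \& Regret}

Let $X\subseteq[0,1]^D$ be a closed box with nonempty interior. Round $t$ queries $x_t\in X$ and reveals $y_t=f(x_t)+\epsilon_t$. The cumulative regret is $R_T\triangleq\sum_{t\le T}(\max f-f(x_t))$. Branch $i\le N$ has kernel $k_i(x,x')\triangleq k_0(w_i(x),w_i(x'))$. On the first $t$ observations it has Gram matrix $K_{i,t}$, posterior mean $\mu_{i,t}$ and posterior variance $\sigma^2_{i,t}$, computed with nominal noise variance $\sigma^2>0$.

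FLIWBO-UCB selects an index $j_t$ and queries any maximizer of $U_{j_t,t}$, where
\[
U_{i,t}\triangleq\mu_{i,t-1}+\sqrt{\beta_t}\,\sigma_{i,t-1}.
\]
A \emph{fixed branch} is the policy $j_t\equiv i$ with the same schedule $(\beta_t)$. We write $\|\cdot\|_k$ for the reproducing kernel Hilbert space (RKHS) norm and $|E|$ for volume. For compact $E$, let $\gamma_n(E)$ be the maximum of $\frac12\log\det(I+\sigma^{-2}K)$ over Gram matrices $K$ of $k_0$ at $n$ points of $E$. Put $\Gamma_n\triangleq\gamma_n([0,1]^D)$ and $\Cinfo\triangleq2/\log(1+\sigma^{-2})$. The positive constants $c,C$ depend only on $k_0$ and $\sigma$ and may change from line to line. Asymptotic notation refers to a fixed library.

\begin{assumption}[Kernel and warps]\label{ass:kernel}
The base kernel is Mat\'ern with $k_0(z,z)=1$ and Fourier transform $\hat k_0(\xi)=c_0(\ell^2+|\xi|^2)^{-m}$, where $m=\nu+D/2$ is an integer and $\nu>D/2$. Each $w_i$ is a $C^m$ diffeomorphism on a neighborhood of $X$, with $w_i(X)\subseteq[0,1]^D$.
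\end{assumption}

Throughout,
\[
a\triangleq\frac{D}{2\nu+D}<\frac12,\qquad \alpha\triangleq1-a=\frac{2\nu}{2\nu+D}.
\]

\begin{assumption}[Noise and schedule]\label{ass:noise}
For a filtration $(\mathcal F_t)$, the queries are predictable, the noise is adapted, and $\E[e^{\lambda\epsilon_t}\mid\mathcal F_{t-1}]\le e^{\rho\sigma^2\lambda^2/2}$ for all $\lambda\in\R$, where $\rho\in[0,1]$. The schedule is positive and nondecreasing, is asymptotic to a multiple of $t^b(\log t)^p$ with $0\le b<\alpha$, and satisfies $\beta_t/(1+\rho t^a)\to\infty$.
\end{assumption}

Both assumptions are in force below. The noise of \citet{fliwbo}, a martingale difference bounded by $\sigma$, has $\rho\le1$. Their schedule $\beta_t=2B^2+300\Gamma_t\log^3(tN/\delta)$, where $B$ bounds every $\|f\|_{k_i}$, has $b=a$ and $p=3$ by Lemma~\ref{lem:weyl}. Gaussian noise of variance $\sigma^2$ is also allowed. When $\rho=0$, so is $\beta_t=\log(t+1)$.

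\subsection{Evidence and likelihood selectors}

Write $\mathbf y_t$ and $\boldsymbol\epsilon_t$ for the vectors of observations and noise, and $\varphi(\cdot\,;\Sigma)$ for the centered Gaussian density. Define
\begin{gather*}
G_{i,t}\triangleq\log\det(I+\sigma^{-2}K_{i,t}),\qquad
Q_{i,t}\triangleq\sigma^{-2}\boldsymbol\epsilon_t^\top K_{i,t}(K_{i,t}+\sigma^2I)^{-1}\boldsymbol\epsilon_t,\\
F_{i,t}\triangleq-2\log\frac{\varphi(\mathbf y_t;K_{i,t}+\sigma^2I)}{\varphi(\boldsymbol\epsilon_t;\sigma^2I)}.
\end{gather*}
The denominator is common to all branches, so maximizing marginal likelihood means minimizing $F_{i,t}$.

\begin{definition}[Likelihood selector]\label{def:selector}
A rule is a likelihood selector if there is a deterministic sequence $e_t=o(t^a)$ such that, for every objective and every $t$, we have $F_{j_t,t-1}\le\min_iF_{i,t-1}+e_t$ with probability at least $1-t^{-2}$.
\end{definition}

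MAP selection with prior weights $\pi_i>0$ qualifies with constant $e_t$. Sampling from the model posterior qualifies with $e_t=2\log(t^2/\min_i\pi_i)$.

\begin{lemma}[Evidence and confidence]\label{lem:basic}
If $\|f\|_{k_i}\le B$, then
\[
|F_{i,t}-(G_{i,t}-Q_{i,t})|\le B^2+2B\sqrt{Q_{i,t}},\qquad
|f-\mu_{i,t}|\le\bigl(B+\sqrt{Q_{i,t}}\bigr)\sigma_{i,t}.
\]
With probability at least $1-\delta$, $Q_{i,t}\le\rho\,(G_{i,t}+2\log(N/\delta))$ for all $i$ and $t$.
\end{lemma}

\subsection{Information gain and effective library size}

A \emph{design} is a finite sequence in $\R^D$. We write $\varsigma^2(\cdot)$ and $G$ for its posterior variance and log-determinant under $k_0$. A set is \emph{regular} if it is nonempty, bounded and open, with boundary of measure zero. Define
\[
\Lambda\triangleq(2\pi)^{-D}\int_{\R^D}\log\bigl(1+c_0\sigma^{-2}|\xi|^{-2m}\bigr)d\xi,
\qquad V(u)\triangleq a\sigma^2\Lambda u^{-\alpha}.
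\]
One can read $V(u)$ as the variance left by $u$ evenly spread queries per unit volume.

\begin{lemma}[Information and variance with constants]\label{lem:weyl}
As $n\to\infty$:
\begin{enumerate}
\item[(i)] $2\gamma_n(E)\le(\Lambda|E|^\alpha+o(1))n^a$ for compact $E$;
\item[(ii)] $\sup_E\varsigma^2\ge(1-o(1))V(n/|E|)$ for regular $E$, uniformly over designs with at most $n$ points in $E$ and any number outside;
\item[(iii)] $2\Gamma_n\sim\Lambda n^a$.
\end{enumerate}
\end{lemma}

A branch learns most from queries placed where its warp expands volume. The next quantity measures how far the branches disagree about where that is.

\begin{definition}[Effective library size]
Let $v_i\triangleq|w_i(X)|$, $\underline v\triangleq\min_iv_i$ and $\bar v\triangleq\max_iv_i$. The densities $P_i\triangleq|\det\nabla w_i|/v_i$ have R\'enyi capacity of order $\alpha$
\[
\mathsf C\triangleq-\frac{\alpha}{a}\log\min_{(p_i)}\int_X\Bigl(\sum_ip_iP_i(x)^\alpha\Bigr)^{1/\alpha}dx,
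\]
the minimum being over probability vectors. Set $\Neff\triangleq(\underline v/\bar v)^{1/a}e^{\mathsf C}$.
\end{definition}

We have $0\le\mathsf C\le\log N$. If all images have the same volume, then $\Neff=e^{\mathsf C}$.

\begin{lemma}[Some branch has learned little]\label{lem:capacity}
Uniformly over query sequences,
$\min_iG_{i,t}\le(\Lambda\bar v^{\alpha}e^{-a\mathsf C}+o(1))\,t^a$.
\end{lemma}

\subsection{Why likelihood selects an uncertain branch}

The next two lemmas show that a branch with small variance must have a large value of $G-Q$, and hence low evidence.

\begin{lemma}[Small variance requires information]\label{lem:rd}
Let $E$ be regular and
\[
\kappa\triangleq\alpha^{-1/\alpha}\Bigl(\frac{\sin\pi a}{\pi a}\Bigr)^{1/(a\alpha)}.
\]
As $u\to\infty$, uniformly over designs with $\sup_E\varsigma^2\le V(u)$, we have $G\ge(1-o(1))\Lambda|E|(\kappa u)^a$. Moreover $\kappa>1/2$.
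\end{lemma}

For Mat\'ern-$5/2$ in one dimension $\kappa\approx0.89$, and $\kappa\to1$ as $\nu\to\infty$. When $\rho=1$, Lemma~\ref{lem:basic} leaves open that $Q$ cancels $G$. Adaptive queries cannot cause such a cancellation while making the variance small.

\begin{lemma}[Noise cannot cancel the penalty]\label{lem:noise}
There is $c_*=c_*(k_0,\sigma)\in(0,1/2]$ with the following property. Let $E$ be regular and $u$ sufficiently large. For any predictable sequence $(z_t)$ in $[0,1]^D$, define $\varsigma_t,G_t,Q_t$ using $k_0$. With probability at least $1-2\exp(-c|E|u^a)$, every $t$ with $\sup_E\varsigma_t^2\le V(u)$ satisfies
\[
G_t-Q_t\ge\Lambda|E|(c_*u)^a.
\]
\end{lemma}

Put
\[
\vartheta\triangleq\max\{(1-\rho)^{1/a}\kappa,\;c_*\}.
\]
This constant is independent of the library and equals $\kappa$ without noise.

\begin{lemma}[The selected branch stays uncertain]\label{lem:key}
Fix $\eta\in(0,1)$ and let $u_t\triangleq(1+\eta)t/(\vartheta\Neff\bar v)$. Let $\Omega\subset\operatorname{int}X$ be a sufficiently small closed ball and $X_0\triangleq\operatorname{int}X\setminus\Omega$. For any likelihood selector, with probability $1-o(1)$ uniformly over $f$ with $\max_i\|f\|_{k_i}\le1$,
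\[
\sup_{X_0}\sigma^2_{j_t,t-1}>V(u_t)\qquad\text{for all }t\in[\eta T,T].
\]
\end{lemma}

\subsection{Cumulative regret of likelihood selection}

\begin{theorem}[Likelihood selection against every fixed branch]\label{thm:main}
Fix a finite library and $\eta\in(0,1)$, and let
\[
\mathsf R_T\triangleq(\vartheta\Neff\bar v)^{\nu/(2\nu+D)}\sqrt{2a\sigma^2\,T\beta_T\Gamma_T}.
\]
There are $\psi\in C_c^\infty(\operatorname{int}X)$ and amplitudes $\Delta_T\to0$ such that $f_T\triangleq\Delta_T\psi$ satisfies $\max_i\|f_T\|_{k_i}\to0$ and, with probability tending to one as $T\to\infty$:
\begin{enumerate}
\item[(i)] FLIWBO-UCB with any given likelihood selector has $R_T\ge(1-\eta)\,\mathsf R_T$ on $f_T$;
\item[(ii)] every fixed branch has $R_T\le(1+\eta)\,\mathsf R_T/(\vartheta\Neff)$ on $f_T$.
\end{enumerate}
\end{theorem}

\begin{corollary}[The exact library-size exponent]\label{cor:beta}
Take the noise model and schedule of \citet{fliwbo}.
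\begin{enumerate}
\item[(i)] For every library, every selector and every $f$ with $\max_i\|f\|_{k_i}\le B$, with probability at least $1-\delta$,
\[
R_T\le C N^{\nu/(2\nu+D)}\sqrt{T\beta_T\Gamma_T}.
\]
\item[(ii)] For every $L\ge1$ and $\tau\in(0,1/2)$ there is a Cartesian library of $N=L^D$ coordinate-wise Beta-CDF warps on $[\tau,1-\tau]^D$, with objectives $f_T$ as above, on which every likelihood selector has
\[
R_T\ge cN^{\nu/(2\nu+D)}\sqrt{T\beta_T\Gamma_T}
\]
with probability tending to one. This regret is at least $cN$ times that of each fixed branch, and more than $N/2$ times without noise.
\end{enumerate}
\end{corollary}

Part (i) is a short consequence of the selector-adaptive refinement of \citet{fliwbo}; the content is part (ii). For $D=1$ and noiseless observations, two Beta warps already make likelihood selection worse than keeping either one.

\subsection{Countable libraries and acquisition averaging}

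A common RKHS bound and a proper prior do not suffice to extend the guarantee beyond finite libraries.

\begin{theorem}[Linear regret on a fixed objective]\label{thm:linear}
Let $X=[0,1]$, $\rho=0$ and $\inf_t\beta_t/\log^{2\nu}(t+1)>0$. There are increasing $C^\infty$ diffeomorphisms $w_1,w_2,\dots$ of $X$ and a smooth nonconstant $f$ with $\sup_i\|f\|_{k_i}^2\le\beta_1$ for which MAP selection with $\pi_i\propto i^{-2}$ has
\[
R_T\ge(\max f-\min f)\bigl(T-O(\log^{2\nu+1}T)\bigr).
\]
Every fixed branch has $R_T\le2\sqrt{\Cinfo T\beta_T\Gamma_T}=o(T)$.
\end{theorem}

The averaging policy of \citet{fliwbo} queries a maximizer of $\sum_iq_{t,i}U_{i,t}$ for predictable probability weights $q_t$. For $\zeta\in[0,\rho]$, consider
\begin{equation}\label{eq:weights}
q_{t,i}\propto\pi_i\,\varphi(\mathbf y_{t-1};K_{i,t-1}+\sigma^2I)\,e^{-\zeta G_{i,t-1}/2}.
\end{equation}
The choice $\zeta=0$ is the ordinary model posterior. The next theorem needs $\zeta>0$ only when $\rho=1$.

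\begin{theorem}[Averaging has an additive logarithmic cost]\label{thm:average}
Let the library be finite or countable, with $\sup_i\|f\|_{k_i}\le B$, and suppose $\chi\triangleq1-\rho+\zeta>0$. Suppose also that $|f-\mu_{i,t-1}|\le\sqrt{\beta_t}\,\sigma_{i,t-1}$ for all $i,t$ with probability at least $1-\delta$. Then, with probability at least $1-2\delta$, averaging with \eqref{eq:weights} satisfies, for all $T$,
\[
R_T\le C\sqrt{\frac{T\beta_T}{\chi}\,\inf_i\Bigl(\gamma_T(w_i(X))+B^2+\log\frac1{\pi_i\delta}\Bigr)}.
\]
\end{theorem}

For a finite library, the confidence hypothesis is the uniform confidence lemma of \citet{fliwbo}. For $\rho=0$ it holds whenever $\beta_1\ge B^2$. In particular, posterior averaging has sublinear regret on the instance of Theorem~\ref{thm:linear}.

\paragraph{Scope of the lower bounds.}
The bounds concern cumulative regret and do not conflict with the gains in best-so-far performance reported for FLIWBO. In Theorem~\ref{thm:main} the amplitude depends on the horizon, and the required horizon depends on the library. The derivative bounds of the libraries in Corollary~\ref{cor:beta} depend on $N$, and the countable library has no uniform derivative bound. A lazy coordinate sweep is covered only when it meets Definition~\ref{def:selector}.

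\section{Conclusion}

Among well-specified warped kernels, marginal likelihood can be as costly as the worst selector, up to a constant independent of the library. The worst-case price is $N^{\nu/(2\nu+D)}$, and on a single objective the loss against every fixed warp can be of order $N$. Likelihood-weighted averaging removes the polynomial dependence. For a given library our lower bound involves $\Neff$ and the upper bound involves $N$; the exact price between these two remains open.

\appendix

\section{Standard Facts}

The log-determinant $G$ is subadditive under unions of designs (Fischer's inequality). Discarding observations increases posterior variance. Hence, for any set $J$ of rounds with queries in a compact $X'\subseteq X$, the determinant identity of \citet[Lemma~5.3]{srinivas} gives
\begin{equation}\label{eq:sub}
\frac{2}{\Cinfo}\sum_{t\in J}\sigma^2_{i,t-1}(x_t)\le\sum_{t\in J}\log\bigl(1+\sigma^{-2}\sigma_{i,t-1}^2(x_t)\bigr)\le2\gamma_{|J|}(w_i(X')).
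\end{equation}
The posterior variance of a design $(z_s)$ has the variational form \citep[see][]{wangzhang}
\begin{equation}\label{eq:var}
\varsigma^2(z)=\sup_{g\ne0}\frac{g(z)^2}{\|g\|_{k_0}^2+\sigma^{-2}\sum_sg(z_s)^2},
\qquad\|g\|_{k_0}^2=(2\pi)^{-D}\int\frac{|\hat g|^2}{\hat k_0}.
\end{equation}
Let $\omega\triangleq(2\pi)^{-D}|\{|\xi|\le1\}|\,(c_0/\sigma^2)^a$. By \citet{widom}, the decreasing eigenvalues of $k_0$ on $L^2(E)$, for regular $E$, satisfy
\begin{equation}\label{eq:widom}
\lambda_j\sim\sigma^2(\omega|E|/j)^{1/a}.
\end{equation}
Radial integration gives $\Lambda=\omega\pi/\sin(\pi a)$. Scaling, followed by differentiation in $u$, gives
\begin{equation}\label{eq:scale}
\Lambda u^a=(2\pi)^{-D}\!\int\log\Bigl(1+\frac{uc_0}{\sigma^{2}|\xi|^{2m}}\Bigr)d\xi,
\qquad
V(u)=(2\pi)^{-D}\!\int\frac{d\xi}{|\xi|^{2m}/c_0+u/\sigma^2}.
\end{equation}

\section{Lower Bounds for Likelihood Selection}

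\subsection{Evidence and Confidence}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Drop the indices. Put $H=(K+\sigma^2I)^{-1}$ and let $\mathbf f$ be the vector of objective values. Then
\[
F=G-Q+2\mathbf f^\top H\boldsymbol\epsilon+\mathbf f^\top H\mathbf f.
\]
Since $\mathbf f\mathbf f^\top\preceq B^2K$, we have $0\le\mathbf f^\top H\mathbf f\le B^2$ and $(\mathbf f^\top H\boldsymbol\epsilon)^2\le B^2\boldsymbol\epsilon^\top HKH\boldsymbol\epsilon\le B^2Q$.

The other two claims are standard \citep{abbasi}; we recall the arguments. Let $\Phi$ be the sampling operator on the RKHS and $\Sigma=(I+\sigma^{-2}\Phi^*\Phi)^{-1}$. Then $\mu-f=\Sigma(\sigma^{-2}\Phi^*\boldsymbol\epsilon-f)$. In the inner product $\langle\cdot,\Sigma\,\cdot\rangle$, the vectors $k(x,\cdot)$ and $\sigma^{-2}\Phi^*\boldsymbol\epsilon$ have norms $\sigma_{i,t}(x)$ and $\sqrt Q$, and $f$ has norm at most $B$. Cauchy--Schwarz gives the confidence bound.

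For a predictable real sequence $\mathbf g=(g_s)$, put
\begin{equation}\label{eq:ell}
\mathcal L_t(\mathbf g)\triangleq\sigma^{-2}\sum_{s\le t}\bigl(\epsilon_sg_s-g_s^2/2\bigr).
\end{equation}
Then $e^{\mathcal L_t(\mathbf g)}$ is a supermartingale. Taking $g_s=g(x_s)$ and integrating over $g\sim\mathrm{GP}(0,k_i)$ shows that $e^{(Q_{i,t}-G_{i,t})/2}$ is a supermartingale starting at one. For $\rho>0$, apply this to the noise $\epsilon_t/\sqrt\rho$, and use Ville's inequality and a union bound over $i$. For $\rho=0$ we have $Q=0$.
\end{proof}

\subsection{Information Gain}

\begin{proof}[Proof of Lemma~\ref{lem:weyl}]
(i) First let $E$ be a cube of side smaller than $R$, and put $\phi_l(z)=e^{2\pi\mathrm i\,l\cdot z/R}$ for $l\in\mathbb Z^D$. By Poisson summation, the $R$-periodization of $k_0$ is
\[
R^{-D}\sum_l\hat k_0(2\pi l/R)\,\phi_l(z)\overline{\phi_l(z')}.
\]
Off the diagonal, $k_0$ is smooth with exponentially decaying derivatives. So $k_0$ minus its periodization is smooth near $E\times E$. After multiplication by a symmetric cutoff, this difference has on $E\times E$ an expansion $\sum c_{ll'}\phi_l(z)\overline{\phi_{l'}(z')}$ with rapidly decaying Hermitian coefficients. The matrix $(c_{ll'})$ is dominated by the diagonal matrix with entries $\sum_{l'}|c_{ll'}|$. Therefore, as kernels on $E$,
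\[
k_0\preceq\sum_l\tilde\lambda_l\,\phi_l\otimes\overline{\phi_l},
\qquad\tilde\lambda_l\sim R^{-D}c_0|2\pi l/R|^{-2m}\quad(|l|\to\infty).
\]
Since $|\phi_l|=1$, Hadamard's inequality in feature space and \eqref{eq:scale} give
\[
2\gamma_n(E)\le\sum_l\log(1+n\tilde\lambda_l/\sigma^2)\sim R^D\Lambda(n/R^D)^a=\Lambda R^{D\alpha}n^a.
\]
Letting $R$ decrease to the side length proves the claim for cubes. Cover a general compact $E$ by finitely many cubes $A$ of total volume close to $|E|$, and assign each point to one cube. If $A$ receives $n_A$ points, subadditivity and H\"older's inequality $\sum_An_A^a|A|^\alpha\le n^a(\sum_A|A|)^\alpha$ finish the proof.

(ii) Fix a compact $E'\subset E$ of positive volume and a nonzero $\phi\in C_c^\infty(\R^D)$. Put $u=n/|E'|$, $h=u^{-1/(2m)}$ and $g_z=\phi((\cdot-z)/h)$ for $z\in E'$. For large $n$ every $g_z$ is supported in $E$. As $h^{D-2m}=u^\alpha$,
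\[
\|g_z\|_{k_0}^2=u^\alpha\Bigl((2\pi)^{-D}c_0^{-1}\int|\xi|^{2m}|\hat\phi|^2+o(1)\Bigr).
\]
The average of $\sum_sg_z(z_s)^2$ over $z\in E'$ is at most $uh^D\|\phi\|_2^2=u^\alpha\|\phi\|_2^2$. Applying \eqref{eq:var} at a point where the sum does not exceed its average gives
\[
\sup_E\varsigma^2\ge\frac{u^{-\alpha}\,\phi(0)^2}{(2\pi)^{-D}\int(|\xi|^{2m}/c_0+\sigma^{-2})|\hat\phi|^2+o(1)}.
\]
By the equality case of Cauchy--Schwarz, density of $C_c^\infty$ in the Sobolev space $H^m$, and \eqref{eq:scale}, the limiting coefficient of $u^{-\alpha}$ has supremum $V(1)$ over $\phi$. Finally let $|E'|\uparrow|E|$.

(iii) Sample greedily at a point of maximum variance in $[0,1]^D$. By (ii), the $k$th step increases $G$ by at least $(1-o(1))a\Lambda k^{-\alpha}$. Summing gives a lower bound that matches (i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:capacity}]
Fix a partition of $X$ into finitely many boxes $A$, containing $n_A$ queries each, and write $P_i(A)=\int_AP_i$. Since $|w_i(A)|\le\bar vP_i(A)$, subadditivity and Lemma~\ref{lem:weyl}(i) give
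\[
G_{i,t}\le\Lambda\bar v^\alpha\sum_An_A^aP_i(A)^\alpha+o(t^a),
\]
uniformly in the queries. Average over the weights $(p_i)$ that attain $\mathsf C$ and apply H\"older's inequality:
\[
\min_iG_{i,t}\le\Lambda\bar v^\alpha t^a\Bigl[\sum_A\Bigl(\sum_ip_iP_i(A)^\alpha\Bigr)^{1/\alpha}\Bigr]^\alpha+o(t^a).
\]
The $P_i$ are continuous, so the sum in brackets tends to $e^{-a\mathsf C/\alpha}$ as the mesh tends to zero.
\end{proof}

\subsection{The Evidence Cost of Small Variance}

\begin{proof}[Proof of Lemma~\ref{lem:rd}]
Fix the design. Observe $g\sim\mathrm{GP}(0,k_0)$ there with independent $\mathcal N(0,\sigma^2)$ noise, so that $G$ is twice the mutual information. The Karhunen--Lo\`eve coefficients of $g$ on $E$ are independent with variances $\lambda_j$. Their posterior variances satisfy $d_j\le\lambda_j$ and $\sum_jd_j\le\int_E\varsigma^2\le|E|V(u)$. Data processing and Hadamard's inequality give $G\ge\sum_j\log(\lambda_j/d_j)$.

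For $\theta>0$, minimize $\log(\lambda_j/d)+d/\theta$ over $0<d\le\lambda_j$ to obtain
\[
G+\frac{|E|V(u)}{\theta}\ge\sum_j\Bigl(\log_+\frac{\lambda_j}\theta+\min\Bigl\{1,\frac{\lambda_j}{\theta}\Bigr\}\Bigr).
\]
Put $M=\omega|E|(\sigma^2/\theta)^a$. By \eqref{eq:widom}, the right side is $(1+o(1))(M/a+M/\alpha)$ as $\theta\to0$. Choose $\theta$ so that $|E|V(u)/\theta=M/\alpha$. With $\varpi=\pi a/\sin(\pi a)=a\Lambda/\omega$, this choice gives $M=\omega|E|(\alpha\varpi)^{-a/\alpha}u^a$. Hence $M/a=\Lambda|E|(\kappa u)^a$, and $G\ge(1-o(1))M/a$ as claimed.

For the last claim, use $1/\varpi=\prod_{j\ge1}(1-a^2/j^2)$ and Bernoulli's inequality $(1-a^2)^{1/a}\ge1-a$. They give
\[
\kappa\ge\prod_{j\ge2}(1-a^2/j^2)^{1/(a\alpha)}.
\]
The right side decreases in $a$ and equals $(8/(3\pi))^4>1/2$ at $a=1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $\Pi=\mathrm{GP}(0,k_0)$, a measure on continuous functions. Divide $\R^D$ into half-open cubic \emph{cells} of side $h=C_1u^{-1/(2m)}$, and group these into cubic \emph{blocks} of side $m_0h$. By Markov's polynomial inequality, we can fix $m_0=m_0(m,D)$ so that every polynomial of degree less than $m$ has, throughout some cell of each block, modulus at least half its maximum on that block. Keep only the blocks with closure in $E$. They contain $M\sim|E|h^{-D}$ cells.

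\emph{Step 1: small variance fills every cell.}
Take a bump with values in $[0,1]$, supported in a cell $A$, equal to one at its center, and with squared norm at most $Ch^{-2\nu}$. If $A$ contains $n_A$ queries and $\sup_E\varsigma_t^2\le V(u)$, then \eqref{eq:var} gives
\[
Ch^{-2\nu}+n_A/\sigma^2\ge1/V(u)=C_1^{2\nu}h^{-2\nu}/V(1).
\]
For a sufficiently large $C_1=C_1(k_0,\sigma)$, this forces $n_A\ge n_1\triangleq\lceil h^{-2\nu}\rceil$.

\emph{Step 2: the prior rarely comes close to zero in all cells.}
Let $g_A$ be the value of $g$ on $\overline A$ that is nearest to zero. By continuity, $g_Ag(z)\ge g_A^2$ on $A$. Put $W(g)=n_1\sigma^{-2}\sum_Ag_A^2$. We claim that
\begin{equation}\label{eq:mass}
\Pi(W<36M)\le e^{-cM}.
\end{equation}

For a block $A'$, let $d_{A'}(g)$ be the uniform distance on $A'$ from $g$ to the polynomials of degree less than $m$. Put $d(g)^2=\sum_{A'}d_{A'}(g)^2$. The choice of $m_0$ gives
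\begin{equation}\label{eq:remez}
\sup_{A'}|g|\le2\max_{A\subset A'}|g_A|+3d_{A'}(g).
\end{equation}
The Bramble--Hilbert inequality \citep{brenner} states that $d_{A'}(g)^2\le Ch^{2\nu}\int_{A'}|\nabla^mg|^2$. In particular $d(g)\le Ch^\nu\|g\|_{k_0}$ on the RKHS.

Split $g\sim\Pi$ into stationary parts $g_{\mathrm{lo}}+g_{\mathrm{hi}}$ with frequencies below and above $1/h$. Apply Bramble--Hilbert to the first. To the second, apply the Sobolev embedding of an order $r\in(D/2,\nu)$ on the rescaled block. This yields
\begin{align*}
\E\,d_{A'}(g_{\mathrm{lo}})^2&\le Ch^{2\nu+D}\int_{|\xi|\le1/h}|\xi|^{2m}\hat k_0\le Ch^{2\nu},\\
\E\sup_{A'}g_{\mathrm{hi}}^2&\le C\int_{|\xi|>1/h}(h|\xi|)^{2r}\hat k_0\le Ch^{2\nu}.
\end{align*}
Thus $\E\,d(g)\le Ch^\nu\sqrt M$. Gaussian concentration \citep{ledoux} says that a continuous seminorm bounded by $S\|\cdot\|_{k_0}$ exceeds its mean by $Sx$ with probability at most $e^{-x^2/2}$. Hence $d(g)^2\le CMh^{2\nu}$ outside a set of prior mass $e^{-M}$.

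Fix a regular $E'$ with closure in $E$ and $|E'|\ge|E|/2$. For small $h$ the blocks cover $E'$. If $W<36M$ and $d(g)^2\le CMh^{2\nu}$, then \eqref{eq:remez} gives $\int_{E'}g^2\le C|E|h^{2\nu}$. With $\lambda_j$ the eigenvalues on $E'$, Chernoff's bound shows that this event has prior mass at most
\[
\exp\Bigl(\frac{C|E|h^{2\nu}}{2\theta}\Bigr)\prod_j(1+\lambda_j/\theta)^{-1/2}\qquad(\theta>0).
\]
Take $\theta=h^{2m}/x$ for a fixed $x>0$. By \eqref{eq:widom}, for small $h$ the last display is at most $\exp((Cx-cx^a)|E|h^{-D})$. A sufficiently small $x=x(k_0,\sigma)$ proves \eqref{eq:mass}.

\emph{Step 3: the data reject the remaining functions.}
Mark the first $n_1$ queries in each cell. The marks are predictable. Let $S_{A,t}$ be the sum of the marked noise terms in $A$ up to time $t$. For fixed numbers $\theta_A$, the process
\[
\exp\sum_A\bigl(\theta_AS_{A,t}-\sigma^2n_1\theta_A^2/2\bigr)
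\]
is dominated by a supermartingale starting at one. Integrating over independent $\theta_A\sim\mathcal N(0,1/(\sigma^2n_1))$ gives $2^{-M/2}\exp(\sum_AS_{A,t}^2/(4\sigma^2n_1))$. By Ville's inequality, with probability at least $1-e^{-M/2}$,
\begin{equation}\label{eq:cells}
\sum_AS_{A,t}^2\le4\sigma^2n_1M\qquad\text{for all }t.
\end{equation}

Let $\mathbf g=(g(z_s))_s$. Obtain the predictable sequence $\tilde{\mathbf g}$ by subtracting $g_A$ at the marked queries of each cell $A$. Suppose that \eqref{eq:cells} holds and $\sup_E\varsigma_t^2\le V(u)$. By Step 1 every cell has $n_1$ marks. Using \eqref{eq:ell} and $g_Ag(z_s)\ge g_A^2$,
\[
\mathcal L_t(\mathbf g)-\mathcal L_t(\tilde{\mathbf g})\le\sigma^{-2}\sum_Ag_AS_{A,t}-W/2\le2\sqrt{MW}-W/2.
\]
This is at most $-6M$ when $W\ge36M$. At every such time, therefore,
\[
e^{(Q_t-G_t)/2}=\int e^{\mathcal L_t(\mathbf g)}d\Pi\le\int_{W<36M}e^{\mathcal L_t(\mathbf g)}d\Pi+e^{-6M}\int e^{\mathcal L_t(\tilde{\mathbf g})}d\Pi.
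\]
Viewed as a process over all $t$, the right side is a nonnegative supermartingale. By \eqref{eq:mass}, after decreasing $c$, its initial value is at most $e^{-2cM}$. It stays below $e^{-cM}$ with probability at least $1-e^{-cM}$. On both events, $G_t-Q_t\ge2cM$ at all the times in question. Since $M\sim C_1^{-D}|E|u^a$, the lemma follows.
\end{proof}

\subsection{Regret Proof}

Let $\mathcal E_T$ be the event of Lemma~\ref{lem:basic} with $\delta=1/T$. The sets $E_i\triangleq w_i(X_0)$ are regular, and $|E_i|=v_i-|w_i(\Omega)|$.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Choose $\Omega$ so small that $(1+\eta)^a|E_i|>\underline v$ for all $i$. Intersect $\mathcal E_T$ with the events of Definition~\ref{def:selector} and of Lemma~\ref{lem:noise}, the latter applied to $(E_i,u_t)$, over all $i$ and $t\in[\eta T,T]$. The intersection has probability $1-o(1)$. On it, $Q_{i,t}=O(T^a)$ for $t\le T$, so $F_{i,t}=G_{i,t}-Q_{i,t}+o(T^a)$.

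Fix $t\in[\eta T,T]$ and write $j=j_t$. Since $Q\ge0$, the selection rule and Lemma~\ref{lem:capacity} give
\[
G_{j,t-1}-Q_{j,t-1}\le\Lambda\bar v^\alpha e^{-a\mathsf C}t^a+o(T^a).
\]
Suppose that $\sup_{X_0}\sigma_{j,t-1}^2\le V(u_t)$. On $\mathcal E_T$ we have $G-Q\ge(1-\rho)G-2\log(NT)$. Taking the better of the bounds from Lemmas~\ref{lem:rd} and~\ref{lem:noise},
\begin{align*}
G_{j,t-1}-Q_{j,t-1}&\ge\Lambda|E_j|(\vartheta u_t)^a-o(T^a)\\
&=\frac{(1+\eta)^a|E_j|}{\underline v}\,\Lambda\bar v^\alpha e^{-a\mathsf C}t^a-o(T^a).
\end{align*}
The errors are uniform in $t$ and $j$, so the two bounds are incompatible for large $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to prove both bounds for small $\eta$ with $O(\eta)$ in place of $\eta$. Take $u_t$, $\Omega$ and $X_0$ from Lemma~\ref{lem:key}. We impose further smallness conditions on $\Omega$ below, none depending on $T$. Choose a smooth $\psi$ supported in $\Omega$ with $0\le\psi\le1=\max\psi$, and put
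\[
\Delta=\Delta_T\triangleq(1-\eta)\sqrt{\beta_TV(u_T)}.
\]
Since $b<\alpha$, we have $\Delta\to0$. Each $\psi\circ w_i^{-1}$ extends by zero to a function in $C_c^m(\R^D)$, so $\max_i\|f_T\|_{k_i}\to0$. By Lemma~\ref{lem:weyl}(iii), $T\Delta=(1+O(\eta))\mathsf R_T$ for large $T$.

On $\mathcal E_T$, Lemma~\ref{lem:basic} and Assumption~\ref{ass:noise} give $|f_T-\mu_{i,t}|\le o(\sqrt{\beta_T})\,\sigma_{i,t}$ for all $i$ and $t\le T$. Also $\beta_{\lceil xT\rceil}/\beta_T\to x^b$ for each $x>0$. We can therefore choose $t_0\to\infty$ with $t_0=o(T)$ such that
\begin{equation}\label{eq:U}
U_{i,t}=f_T+(1+o(1))\sqrt{\beta_t}\,\sigma_{i,t-1},
\end{equation}
uniformly on $X$, in $i$ and in $t_0<t\le T$.

\emph{(i) Likelihood selection.}
As $b<\alpha$, we have $\beta_tV(u_t)\ge(1-o(1))\beta_TV(u_T)$ uniformly on $[\eta T,T]$. For these $t$, Lemma~\ref{lem:key} and \eqref{eq:U} imply
\[
\Delta+2\sqrt{\beta_T}\,\sigma_{j_t,t-1}(x_t)\ge U_{j_t,t}(x_t)\ge\sup_{X_0}U_{j_t,t}\ge(1-o(1))\sqrt{\beta_TV(u_T)}.
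\]
Thus $\sigma^2_{j_t,t-1}(x_t)\ge\eta^2V(u_T)/9$ for large $T$. Applying \eqref{eq:sub} to each branch, the number of these rounds with $x_t\in\Omega$ is at most
\[
\frac{9\,\Cinfo\sum_i\gamma_T(w_i(\Omega))}{\eta^2V(u_T)}.
\]
Here $V(u_T)$ is a multiple of $T^{-\alpha}$ that does not depend on $\Omega$. By Lemma~\ref{lem:weyl}(i), the count is at most $\eta T$ if $\Omega$ is small and $T$ large. Every query outside $\Omega$ has regret $\Delta$, so $R_T\ge(1-2\eta)T\Delta$.

\emph{(ii) A fixed branch $i$.}
The first $t_0$ rounds cost $o(T\Delta)$. Afterwards \eqref{eq:U} gives $U_{i,t}(x_t)\ge\Delta$, so the regret of round $t$ is at most $2\sqrt{\beta_T}\,\sigma_{i,t-1}(x_t)$. By Cauchy--Schwarz and \eqref{eq:sub}, the later rounds in $\Omega$ cost at most
\[
2\sqrt{\Cinfo T\beta_T\,\gamma_T(w_i(\Omega))}\le\eta T\Delta,
\]
again for small $\Omega$ and large $T$.

It remains to bound the number $n$ of queries outside $\Omega$. Put $u'=(1-\eta)^{-2/\alpha}u_T$, so that $V(u')=\Delta^2/\beta_T$, and write $n=yu'$. Note that $y$ is bounded. We show that $y\le(1+\eta)v_i$, and may assume $y\ge v_i$.

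Consider the $k$th query outside $\Omega$, for $k>t_0$. By \eqref{eq:U}, its variance is at least $1-o(1)$ times the largest variance on $X_0$, because $f_T$ vanishes outside $\Omega$. Its variance is also at least $(1-o(1))V(u')$, because its acquisition value is at least $\Delta$. By Lemma~\ref{lem:weyl}(ii), it is therefore at least
\[
(1-o(1))\,V\bigl(\min\{k/|E_i|,u'\}\bigr).
\]
Sum over $t_0<k\le n$ in the logarithmic inequality of \eqref{eq:sub}, and bound its right side by Lemma~\ref{lem:weyl}(i):
\[
\Lambda(u')^a\bigl(|E_i|+a(y-|E_i|)\bigr)\le\Lambda v_i^\alpha(yu')^a+o(T^a).
\]
Equivalently,
\[
ay+\alpha v_i-y^av_i^\alpha\le\alpha|w_i(\Omega)|+o(1).
\]
The left side vanishes at $y=v_i$ and increases strictly thereafter. For small $\Omega$ and large $T$ this forces $y\le(1+\eta)v_i$. Altogether,
\[
R_T\le\Delta\bigl(o(T)+\eta T+(1+\eta)\bar vu'\bigr)\le(1+O(\eta))\frac{T\Delta}{\vartheta\Neff}.\qedhere
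\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:beta}]
(i) If branch $i$ is selected $n_i$ times, the selector-adaptive refinement of \citet{fliwbo} gives $R_T\le2(\Cinfo T\beta_T\sum_i\Gamma_{n_i})^{1/2}$ with probability at least $1-\delta$. By Lemma~\ref{lem:weyl}(iii) and concavity,
\[
\sum_i\Gamma_{n_i}\le C\sum_in_i^a\le CN^\alpha T^a\le CN^\alpha\Gamma_T.
\]

(ii) Fix distinct $z_1,\dots,z_L\in(\tau,1-\tau)$. In each coordinate use the CDFs of $\mathrm{Beta}(rz_l,r(1-z_l))$, $l\le L$. These laws have means $z_l$ and variances at most $1/(4r)$. As $r\to\infty$, therefore, $v_i\to1$ and the $N$ densities $P_i$ concentrate at distinct points. Partition $X$ into boxes $A_1,\dots,A_N$ with the $i$th point interior to $A_i$. The map $(y_i)\mapsto(N^{-1}\sum_iy_i^\alpha)^{1/\alpha}$ is concave and homogeneous, so
\[
\int_X\Bigl(\frac1N\sum_iP_i^\alpha\Bigr)^{1/\alpha}\le\sum_j\Bigl(\frac1N\sum_iP_i(A_j)^\alpha\Bigr)^{1/\alpha}\longrightarrow N^{-a/\alpha}.
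\]
Hence $\Neff\to N$. Fix $r$ large and apply Theorem~\ref{thm:main} with $\eta$ small. Use $\vartheta\ge c_*$ in general, and $\vartheta=\kappa>1/2$ without noise.
\end{proof}

\section{Countable Libraries and Averaging}

\subsection{Linear Regret}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Here $1/a=2\nu+1$ and $\alpha/a=2\nu$. We choose three constants in order: $r\le1/4$ small, $M$ large and $\Delta>0$ small.

\emph{Construction.}
Let $\Omega=[0,r]$, and take disjoint nondegenerate closed intervals $I_1,I_2,\ldots\subset(1/2,1)$. Let $w_i$ be an increasing smooth diffeomorphism of $[0,1]$ that is the identity on $\Omega$ and maps $I_i$ onto $[r+\frac1{4i},1-\frac1{4i}]$. Let $f=\Delta\psi$ with $\psi\in C_c^\infty((0,r))$ and $0\le\psi\le1=\max\psi$. Since $f\circ w_i=f$, we have $\|f\|_{k_i}\le B\triangleq\Delta\|\psi\|_{k_0}$. We require $B\le\min\{1,\sqrt{\beta_1}/2\}$. Then $G_{i,t}\le F_{i,t}\le G_{i,t}+1$, so a MAP index exists. By Lemma~\ref{lem:basic},
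\begin{equation}\label{eq:half}
|f-\mu_{i,t-1}|\le\tfrac12\sqrt{\beta_t}\,\sigma_{i,t-1}.
\end{equation}
The bound for fixed branches follows from \eqref{eq:half}, \eqref{eq:sub} and Cauchy--Schwarz.

\emph{The selected branch has little information.}
Let $n_t$ count the queries in $\Omega$ up to round $t$. Before round $t$, some $I_i$ with $t\le i\le2t$ contains no query. This branch maps all queries outside $\Omega$ into two intervals of length at most $1/t$. On each interval, conditioning on the value at an endpoint writes $k_0$ as a rank-one kernel plus a positive semidefinite kernel with diagonal at most $C/t$. Each interval thus contributes at most $\log(1+t/\sigma^2)+C$ to the log-determinant. Also $\log(1/\pi_i)\le C\log(t+1)$. The MAP rule and Lemma~\ref{lem:weyl}(i) now give
\begin{equation}\label{eq:little}
1+G_{j_t,t-1}\le2\Lambda r^\alpha n_{t-1}^a+C_r\log(t+1),
\end{equation}
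where $C_r$ depends only on $r$, $k_0$ and $\sigma$. Put $s_t^2=\sup_{(r,1]}\sigma^2_{j_t,t-1}$. Lemma~\ref{lem:rd} with $E=(1/2,1)$ implies
\begin{equation}\label{eq:wide}
s_t^2\ge c\,(1+G_{j_t,t-1})^{-\alpha/a}.
\end{equation}

\emph{The optimizer rarely enters $\Omega$.}
We claim that $n_t\le n_t^*\triangleq M\log^{1/a}(t+1)$ for all $t$, where $M$ satisfies $\Lambda r^\alpha M^a\ge C_r$. Suppose that $T$ is the first violation. For $t\le T$, \eqref{eq:little} and \eqref{eq:wide} give
\[
s_t^2\ge c\,r^{-\alpha^2/a}(n_t^*)^{-\alpha}.
\]
By the hypothesis on the schedule, $\beta_t$ times this lower bound stays above a positive number independent of $t$, $T$ and $\Delta$. We may thus fix $\Delta$ so small that $\Delta\le\frac14\sqrt{\beta_t}\,s_t$ for $t\le T$. Maximality of $x_t$ and \eqref{eq:half} give
\[
\Delta+\tfrac32\sqrt{\beta_t}\,\sigma_{j_t,t-1}(x_t)\ge\tfrac12\sqrt{\beta_t}\,s_t,
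\]
so $\sigma_{j_t,t-1}(x_t)\ge s_t/6$. All branches equal $k_0$ on $\Omega\times\Omega$. Discarding the observations outside $\Omega$ and using $n_t^*\le n_T^*<n_T$, we obtain
\[
c\,r^{-\alpha^2/a}n_T^{a}\le\sum_{t\le T:\,x_t\in\Omega}\sigma^2_{j_t,t-1}(x_t)\le\Cinfo\Gamma_{n_T}\le Cn_T^a.
\]
This is false for sufficiently small $r=r(k_0,\sigma)$, which proves the claim. Every query outside $\Omega$ has regret $\Delta=\max f-\min f$.
\end{proof}

\subsection{Likelihood-Weighted Acquisition Averaging}

\begin{proof}[Proof of Theorem~\ref{thm:average}]
Define $Z_t=\sum_i\pi_i\exp(-(F_{i,t}+\zeta G_{i,t})/2)$, so that $Z_0=1$. In round $t$, put $z_i=\sigma^{-2}\sigma^2_{i,t-1}(x_t)$ and let $\theta_i\sim\mathcal N(\mu_{i,t-1}(x_t)-f(x_t),\sigma^2z_i)$ be an auxiliary variable. Factoring the marginal likelihood into predictive densities gives
\[
\frac{Z_t}{Z_{t-1}}=\sum_iq_{t,i}(1+z_i)^{-\zeta/2}\,\E_{\theta_i}\exp\Bigl(\frac{\theta_i\epsilon_t-\theta_i^2/2}{\sigma^2}\Bigr).
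\]
Given $\mathcal F_{t-1}$, the last factor has expectation at most
\[
\E_{\theta_i}e^{-(1-\rho)\theta_i^2/(2\sigma^2)}\le(1+(1-\rho)z_i)^{-1/2}\le(1+z_i)^{-(1-\rho)/2}.
\]
Put $\bar\sigma_t^2=\sum_iq_{t,i}\sigma^2_{i,t-1}(x_t)$. Since $z_i\le\sigma^{-2}$ and $\chi\le1$,
\[
\E[Z_t/Z_{t-1}\mid\mathcal F_{t-1}]\le\sum_iq_{t,i}(1+z_i)^{-\chi/2}\le1-c\chi\bar\sigma_t^2.
\]
Thus $Z_t\exp(c\chi\sum_{s\le t}\bar\sigma_s^2)$ is a supermartingale. Lemma~\ref{lem:basic} also gives the deterministic bound $F\le G-Q+2B\sqrt Q+B^2\le G+2B^2$. By Ville's inequality, with probability at least $1-\delta$, for all $T$ and $i$,
\[
c\chi\sum_{t\le T}\bar\sigma_t^2\le\log\frac1\delta-\log Z_T\le\log\frac1{\pi_i\delta}+2\gamma_T(w_i(X))+B^2.
\]
On the confidence event the averaged acquisition dominates $f$. The regret of round $t$ is then at most $2\sqrt{\beta_t}\sum_iq_{t,i}\sigma_{i,t-1}(x_t)\le2\sqrt{\beta_T}\,\bar\sigma_t$, as in \citet{fliwbo}. Cauchy--Schwarz completes the proof.
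\end{proof}

\end{document}
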